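# Source seeking with robot swarms in unknown winds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm can approach the source of a signal by adding up the relative positions of its robots, weighted by their readings. The known guarantees choose the size of the swarm from bounds on the unknown signal. We remove this requirement for steady advection–diffusion plumes of a non-decaying substance in the obstacle-free plane. A uniformly non-degenerate swarm whose radius is at most a fixed fraction of the diffusion length approaches a point source, to within a constant times its radius, from every initial position and in every admissible wind. Robots may be lost, the swarm may morph, and the noise-free sensors may share an unknown increasing response. The size condition has the optimal order, although we do not compute its constant. The result rests on a Koebe-type distortion theorem for the gradient of a plume. In three dimensions it fails: every finite rigid swarm is trapped far from the source by some plume that has an arbitrarily weak wind and no critical points. If the substance decays, the diffusivity is constant and the wind is bounded and Lipschitz, then a least-squares variant of the law, with a small radius independent of the wind, succeeds in three dimensions from almost every initial position.

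## I. Introduction

### A. Aim and objectives

Acuaviva, Bautista, Yao, Jimenez and Garcia de Marina [1] guide a swarm through a scalar field $\sigma$ with the vector

$$L_\sigma=\frac{1}{ND^2}\sum_{i=1}^N\sigma(p_i)\,x_i, \tag{1}$$

where $x_i$ is the position of robot $i$ relative to the centroid and $D$ is the radius of the swarm. No particular formation is needed, so the method tolerates the loss of robots. Their guarantee holds in a compact region, provided that $D$ is small compared with the least gradient divided by the largest Hessian there. For a contaminant leak, they propose obtaining these two numbers from experts.

Both numbers, however, depend on where the leak is and on the wind along the whole plume. They are unknown for the same reason that the source is. What can be known beforehand is the transport law, the diffusivity and a bound on the wind speed. We ask whether this is enough: *can a swarm, sized before the mission, find the source of every plume that the physics allows?*

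For steady plumes without obstacles, and with noise-free readings, the answer depends on the dimension.

1. **In the plane it can** (Theorem 2). For a non-decaying substance with diffusivity $\kappa$ and wind speed at most $U$, it suffices that the Péclet number $UD/\kappa$ of the swarm is below a constant. This constant depends only on how far the deployment stays from a line. Variable and anisotropic diffusivities are covered too. An equilateral triangle with $UD/\kappa>4$ can be swept downwind forever (Proposition 1).
2. **In space it cannot** (Theorem 3). For every finite rigid deployment, an arbitrarily weak wind creates a stable false source for (1), and likewise for least-squares gradient estimates. The wind can be made divergence-free if the diffusivity is allowed to vary, arbitrarily slowly.
3. **Decay restores a guarantee in space** (Theorem 4). With constant diffusivity and a bounded Lipschitz wind, a small swarm using a least-squares variant of (1) arrives from almost every initial position. Outside a set of small volume, the time is linear in the initial distance.

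The planar result does not follow from elliptic regularity. Harnack's inequality and the Schauder estimates bound the Hessian by $\sigma$. The swarm needs a bound by $\|\nabla\sigma\|$, which can be arbitrarily smaller. The harmonic functions $e^{kX}\cos kY$ show that the equation alone gives no such bound. We prove that any failure of the bound looks like this example after rescaling, and that this example cannot be part of a planar field with a single peak.

### B. Literature review

Gradient climbing with least-squares estimates is studied in [2], and the circular version of (1) in [3]. The authors in [4] extend the approach of [1] to constant-speed unicycles, with a swarm size that still depends on the signal. The authors in [5] obtain global tracking bounds under a Lipschitz gradient and a Polyak–Łojasiewicz inequality. That inequality cannot hold globally for a positive field that vanishes at infinity. It is shown in [6] that averages such as (1) need not be gradient fields.

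The transport equation is exploited in [7], where a circular formation recovers the gradient of a harmonic field, that is, one without wind. Model-based methods such as [8], [9] handle wind by modeling or mapping it. In contrast, our robots do not measure or estimate the wind. To our knowledge, no earlier guarantee for a swarm of fixed size is uniform over all bounded winds and all initial positions.

The absence of critical points for planar elliptic equations with unimodal data is classical [10], [11]. The lower bounds on the gradient in [11] depend on the domain and the boundary data. Domain-independent estimates are given by Koebe's theorem for harmonic Green's functions of simply connected domains, and by [12] for $p$-harmonic functions. Theorem 1 allows a bounded drift acting over unbounded distances.

We borrow three ideas. The rescaling argument follows Zalcman [13], with the point selection of [14]. The three-dimensional construction starts from the harmonic polynomials with two nodal domains of Lewy [15] and Szulkin [16]. Theorem 4 uses a density function in the sense of Rantzer [17].

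### C. Organization

Section II defines plumes and swarms and states the problem. Section III proves the distortion theorem and derives an ascending direction from it. Section IV solves the planar problem, and Section V treats three dimensions. Section VI lists open questions.

## II. Preliminaries and problem formulation

Let $m\in\{2,3\}$. We write $B(a,r)$ for the closed ball in $\mathbb R^m$ and $H_f$ for the Hessian of $f$.

**Definition 1.** A *medium* consists of a continuous wind $u:\mathbb R^m\to\mathbb R^m$ and a $C^1$ field $A$ of symmetric positive definite diffusivity matrices. Let $\kappa(a)=\lambda_{\min}\{A(a)\}$. The medium belongs to $\mathcal M(\Lambda,\ell)$ if, everywhere,

$$\|A\|\le\Lambda\kappa,\qquad \|u\|+\sum_j\|\partial_jA\|\le\kappa/\ell .$$

We call $\ell$ the *diffusion length*. For constant $A=\kappa I$ and $\|u\|\le U$, we can take $\Lambda=1$ and $\ell=\kappa/U$.

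**Definition 2.** A *plume* with source $p_\sigma$ and source radius $r_0\ge0$ is a function $\sigma$ that is $C^2$ and satisfies

$$\nabla\cdot(A\nabla\sigma)=u^T\nabla\sigma\qquad\text{for }\|a-p_\sigma\|>r_0, \tag{2}$$

and that tends at infinity to its infimum without attaining it. We require one of the following:

- *Point source:* $r_0=0$ and $\sigma(a)\to\sigma(p_\sigma):=+\infty$ as $a\to p_\sigma$.
- *Extended source:* $r_0>0$, $\sigma\in C^2(\mathbb R^m)$, and $p_\sigma$ is its only critical point.

The second case contains every signal in the sense of [1] that obeys (2) outside the emitting region. In the first case we assume nothing about critical points. The infimum is usually zero, but we admit $-\infty$ to include $-\log\|a\|$. Equation (2) is the steady mass balance when $\nabla\cdot u=0$, a condition that our positive results do not need. In $\mathcal M(\Lambda,\ell)$, it implies

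$$|\operatorname{tr}(AH_\sigma)|\le(\kappa/\ell)\,\|\nabla\sigma\|. \tag{3}$$

Unless stated otherwise, we put $p_\sigma=0$. We denote by $\underline\sigma(s)$ and $\overline\sigma(s)$ the minimum and maximum of $\sigma$ on $\{\|a\|=s\}$.

At a given time, let $p_1,\dots,p_N$ be the positions of the working robots. Let $p_c$ be their centroid, $x_i=p_i-p_c$, and $P(x)=\sum_ix_ix_i^T$.

**Definition 3.** A deployment $x$ is *$\gamma$-spread*, with $0<\gamma\le1/2$, if

$$\lambda_{\min}\{P(x)\}\ge\gamma N\max_i\|x_i\|^2>0.$$

A *$(D,\gamma)$-swarm* has a locally Lipschitz reference point $p(t)$, $t\ge0$. At every time, its working robots lie in $B(p(t),D)$ and form a $\gamma$-spread deployment.

Subject to this, robots may move, fail or join arbitrarily. The reference point is convenient because the centroid jumps when a robot is lost. For a rigid swarm, $p$ can be the initial centroid carried along with the robots.

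For example, a regular polygon is $1/2$-spread. A strip of width $w$ contains at most $O(\sqrt wN)+2$ vertices of a regular $N$-gon of unit radius. Hence, if at least six robots and at least a fraction $\varphi$ of them survive, the survivors are $\gamma$-spread with $\gamma$ depending only on $\varphi$, whichever robots were lost.

We consider the directions

$$v=\sum_{i=1}^N\psi(\sigma(p_i))\,x_i, \tag{4}$$

where $\psi$ is nondecreasing and is not constant on the current readings unless they all coincide. The function $\psi$ may change with time. The identity gives the direction of $L_\sigma$. Other choices describe a common uncalibrated sensor response, or the use of ranks in place of readings. We say that the swarm *follows* $v$ if

$$\big\|\dot p-v/\|v\|\big\|\le\gamma/16 \tag{5}$$

at almost every time at which $v$ is defined and nonzero. The right-hand side accounts for actuator errors.

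**Problem 1 (source seeking in an unknown wind).** Given only $\Lambda,\ell,\gamma$ and $\epsilon>0$, find $D>0$ with the following property. In every point-source plume of $\mathcal M(\Lambda,\ell)$, and from every initial position, a $(D,\gamma)$-swarm following $v$ satisfies $\|p_c(t)-p_\sigma\|<\epsilon$ for all sufficiently large $t$.

## III. The ascending direction in a planar plume

Throughout this section and the next, $m=2$.

### A. The gradient of a plume

We start with the topological consequence of having a single source.

**Lemma 1.** *For a plume and any $t\in\mathbb R$, the sets $\{\sigma>t\}$ and $\{\sigma<t\}$ are connected. For $s>r_0$, we have $\sigma(a)\ge\underline\sigma(s)$ if $\|a\|\le s$, and $\sigma(a)\le\overline\sigma(s)$ if $\|a\|\ge s$.*

*Proof.* We may assume $t>\inf\sigma$. A bounded component of either set has $\sigma=t$ on its boundary, so it must contain the source. Otherwise it would contain an interior extremum, which is excluded by the maximum principle for a point source and by the absence of critical points for an extended one.

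The set $\{\sigma>t\}$ is bounded, so it has at most one component. The set $\{\sigma<t\}$ has exactly one unbounded component. If it contains the source, which is the global maximum, then it is the whole plane. Hence it is connected too.

Finally, $\{\sigma<\underline\sigma(s)\}$ and $\{\sigma>\overline\sigma(s)\}$ are connected and miss the circle of radius $s$. The first is unbounded and the second contains the source. ∎

A *crossing* of a continuous function $f$ is a pair of simple polygonal arcs $\Gamma_+,\Gamma_-$ with the following properties:

- They have exactly one common point, interior to both, around which their four branches alternate.
- At both ends of $\Gamma_+$, we have $f>\max_{\Gamma_-}f$.
- At both ends of $\Gamma_-$, we have $f<\min_{\Gamma_+}f$.

Crossings persist under small uniform perturbations of $f$, invertible affine changes of coordinates, and increasing affine changes of the values.

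**Lemma 2.** *A plume has no crossing. The functions $e^X\cos Y$ and $\operatorname{Re}(X+iY)^n$, $n\ge2$, have crossings.*

*Proof.* Suppose that a plume has one. Put $\alpha=\min_{\Gamma_+}\sigma$ and $\beta=\max_{\Gamma_-}\sigma$. The value at the common point lies in $[\alpha,\beta]$. By Lemma 1, we can close $\Gamma_+$ with a polygonal path in $\{\sigma>\beta\}$, and $\Gamma_-$ with one in $\{\sigma<\alpha\}$. The first path misses $\Gamma_-$, the second misses $\Gamma_+$, and they miss each other. We obtain two closed curves that meet only once and cross there. This is impossible, since closed planar curves cross an even number of times.

For $\operatorname{Re}(X+iY)^n$, let $\Gamma_+$ consist of the unit radii at angles $0$ and $2\pi/n$, and $\Gamma_-$ of those at angles $\pi/n$ and $3\pi/n$.

For $e^X\cos Y$, take

$$\Gamma_+:\ (2,0)\to(0,0)\to(0,2\pi)\to(2,2\pi),$$
$$\Gamma_-:\ (2,\pi)\to(1,\pi)\to(1,3\pi)\to(2,3\pi).$$

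These arcs meet only at $(1,2\pi)$, where they cross. The values at their ends are $e^2$ and $-e^2$, respectively. The maximum on $\Gamma_-$ is $e$, and the minimum on $\Gamma_+$ is $-1$. ∎

We can now prove the estimate that replaces prior knowledge of the signal.

**Theorem 1 (gradient distortion).** *For $\Lambda\ge1$ and $0<\eta\le1/2$, there is $c=c(\Lambda,\eta)\in(0,1/8]$ with the following property. For every planar plume in $\mathcal M(\Lambda,\ell)$ and every $a\neq0$ with $\|a\|\ge2r_0$, we have $\nabla\sigma(a)\ne0$ and*

$$\|\nabla\sigma(b)-\nabla\sigma(a)\|\le\eta\|\nabla\sigma(a)\|\quad\text{whenever}\quad\|b-a\|\le c\min\{\ell,\|a\|\}. \tag{6}$$

*Proof.* *Step 1: there are no critical points.* We use the Hartman–Wintner theorem [10]; see also [11]. It concerns a nonconstant $C^2$ solution, on a connected planar domain, of an elliptic equation with $C^1$ leading coefficients, continuous drift and no zeroth-order term. At each point $a$, after an invertible linear change of the variable $y=(X,Y)$, such a solution satisfies

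$$\sigma(a+y)-\sigma(a)=\operatorname{Re}(X+iY)^n+o(\|y\|^n)$$

for some integer $n\ge1$. At a critical point we would have $n\ge2$, and hence a small crossing. By Lemma 2, $\nabla\sigma\ne0$ on $\{\|a\|>r_0\}$.

*Step 2: choice of a scale.* Suppose that no $c$ works. For each $n\ge16$, choose a plume $\sigma_n$ in $\mathcal M(\Lambda,\ell_n)$ and a point $a_n$ at which (6) fails with $c=n^{-2}$. Put $r_n=\min\{\ell_n,\|a_n\|\}$.

For $b\in B(a_n,r_n/8)$, let $\delta_n(b)$ be the largest $s\le r_n/8$ such that

$$\|\nabla\sigma_n-\nabla\sigma_n(b)\|\le\eta\|\nabla\sigma_n(b)\|\quad\text{on }B(b,s).$$

By Step 1 and uniform continuity, $\delta_n$ has a positive lower bound. Also, $\delta_n(a_n)<r_n/n^2$.

Start at $b=a_n$. Whenever some $b'\in B(b,n\delta_n(b))$ has $\delta_n(b')<\delta_n(b)/2$, move to $b'$. All the balls examined lie within distance $2r_n/n\le r_n/8$ of $a_n$. The process therefore stops at a point $b_n$, with

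$$d_n:=\delta_n(b_n)<r_n/n^2,\qquad \delta_n\ge d_n/2\ \text{ on }B(b_n,nd_n).$$

Define

$$f_n(y)=\frac{\sigma_n(b_n+d_ny)-\sigma_n(b_n)}{d_n\|\nabla\sigma_n(b_n)\|}.$$

In $B(0,n)$, a step of length at most $1/2$ changes $\|\nabla f_n\|$ by at most a factor of two. Hence

$$4^{-\|y\|-1}\le\|\nabla f_n(y)\|\le4^{\|y\|+1}\qquad\text{for }\|y\|\le n. \tag{7}$$

Since $d_n<r_n/8$, its maximality gives

$$\max_{\|y\|\le1}\|\nabla f_n(y)-\nabla f_n(0)\|=\eta. \tag{8}$$

*Step 3: the limit.* With the coefficients of the $n$-th medium, put $A_n(y)=A(b_n+d_ny)/\kappa(b_n)$. Then $I\preceq A_n(0)\preceq\Lambda I$. By Definition 1, $\log\kappa$ is $1/\ell_n$-Lipschitz. It follows that, on $B(0,n)$, the matrix $A_n$ is $2n^{-2}$-Lipschitz, and (3) gives

$$|\operatorname{tr}(A_nH_{f_n})|\le2n^{-2}\|\nabla f_n\|.$$

By (7) and the interior $W^{2,4}$ estimate [18, Thm. 9.11], the sequence $f_n$ is bounded in $W^{2,4}$ on each ball. A subsequence converges locally, both in $C^1$ and weakly in $W^{2,4}$. The limit $f$ satisfies (7), (8) and $\operatorname{tr}(A_\infty H_f)=0$ on $\mathbb R^2$, where $A_\infty$ is constant and positive definite.

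After a linear change of coordinates, $f$ is harmonic. Then $g=\partial_Xf-i\partial_Yf$ is an entire function of $z=X+iY$. By (7), it has no zeros, and the harmonic function $\log|g|$ grows at most linearly. By Liouville's theorem, $\log|g|$ is affine, so $g=e^{\alpha z+\beta}$. By (8), $\alpha\ne0$. Therefore

$$f=\operatorname{Re}\big(e^{\alpha z+\beta}/\alpha\big)+\text{const},$$

which is $e^X\cos Y+\text{const}$ in suitable affine coordinates. Thus $f$ has a crossing. So do $f_n$ and $\sigma_n$ for large $n$ in the subsequence, contradicting Lemma 2. ∎

A swarm that only ascends could still leave the source along an elongated level set. The next result excludes this.

**Lemma 3.** *Let $c$ be as in Theorem 1. There is an integer $J=J(c)$ such that $\overline\sigma(2^J\rho)<\underline\sigma(\rho)$ whenever $\rho>0$, $\rho\ge2r_0$ and $2^J\rho\le\ell$.*

*Proof.* For $0\le j\le J$, put $s_j=2^j\rho$. Write $\overline\sigma_j=\overline\sigma(s_j)$, $\underline\sigma_j=\underline\sigma(s_j)$ and $o_j=\overline\sigma_j-\underline\sigma_j$. By Lemma 1, $\overline\sigma_j$ and $\underline\sigma_j$ are nonincreasing.

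By (6), the values of $\|\nabla\sigma\|$ on the circle of radius $s_j$ differ by at most the factor $K=2^{\lceil\pi/c\rceil}$. Hence $o_j\le\pi s_jK\|\nabla\sigma(a)\|$ at each point $a$ of that circle. A straight step of length $cs_j$ from $a$, along or against $\nabla\sigma(a)$, raises or lowers $\sigma$ by at least $cs_j\|\nabla\sigma(a)\|/2$. This amount is positive and at least $\theta o_j$, where $\theta=c/(2\pi K)$.

Take such steps from the extremal points of the circles. By Lemma 1, $\overline\sigma_j$ is strictly decreasing, and

$$\overline\sigma_{j-1}-\overline\sigma_j\ge\theta o_j\quad(j\geq1),\qquad \underline\sigma_0-\underline\sigma_1\ge\theta o_0.$$

Suppose that $\overline\sigma_J\ge\underline\sigma_0$. Then $o_j\ge\underline\sigma_0-\underline\sigma_1\ge\theta o_0$ for $1\le j\le J$, and so

$$o_0\ge\overline\sigma_0-\overline\sigma_J\ge J\theta^2o_0.$$

The middle term is positive, so $o_0>0$ and $J\le\theta^{-2}$. Any larger $J$ proves the lemma. ∎

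### B. From readings to a direction

Estimate (6) makes every direction of the form (4) ascending, with a margin independent of $N$ and $\psi$.

**Lemma 4.** *Let the robots lie in $B(p,D)$ and form a $\gamma$-spread deployment, and put $\eta=\gamma/8$. Suppose that $\nabla\sigma(p)\ne0$ and that $\|\nabla\sigma-\nabla\sigma(p)\|\le\eta\|\nabla\sigma(p)\|$ on $B(p,D)$. Then $v\ne0$ and*

$$\nabla\sigma(p)^Tv\ge\eta\,\|\nabla\sigma(p)\|\,\|v\|.$$

*Proof.* Let $e$ be the unit vector along $\nabla\sigma(p)$ and let $d=\max_i\|x_i\|$. Put

$$s_i=\frac{e^Tx_i}{d},\qquad t_i=\frac{\sigma(p_i)-\sigma(p_c)}{d\,\|\nabla\sigma(p)\|}.$$

Integrating from $p_c$ to $p_i$ gives $|t_i-s_i|\le\eta$. Since $\sum_is_i=0$ and $|s_i|\le1$,

$$\sum_i\max\{s_i,0\}=\tfrac12\sum_i|s_i|\ge\tfrac12\sum_is_i^2\ge4N\eta. \tag{9}$$

In particular, some $s_i$ is at least $4\eta$ and another is negative, so the readings do not all coincide.

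Because $\sum_ix_i=0$ and $\psi$ is nondecreasing, $v$ is a nonempty combination, with positive coefficients, of vectors $z=\sum_{i\in I}x_i/d$. Here $I=\{i:t_i>\tau\}$ is a nonempty proper subset of the robots. It suffices to show that $e^Tz>0$ and $e^Tz\ge\eta\|z\|$ for each such vector.

- If $\tau\ge2\eta$, then $s_i\ge\eta$ on $I$. Thus $e^Tz\ge\eta|I|$, while $\|z\|\le|I|$.
- If $\tau\le-2\eta$, then $s_i\le-\eta$ outside $I$. The same argument applies to $z=-\sum_{i\notin I}x_i/d$.
- If $|\tau|<2\eta$, then $I$ contains every robot with $s_i\ge3\eta$ and none with $s_i\le-3\eta$. By (9), $e^Tz\ge4N\eta-3N\eta=N\eta$, while $\|z\|\le N$. ∎

## IV. Source seeking in the plane

**Theorem 2.** *For every $\Lambda$ and $\gamma$ there is $C=C(\Lambda,\gamma)$ with the following property. Consider a planar plume in $\mathcal M(\Lambda,\ell)$ and a $(D,\gamma)$-swarm following (4), with*

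$$\max\{D,r_0\}\le\ell/C.$$

*From every initial position, there is a finite time $T$ such that*

$$\|p_c(t)-p_\sigma\|\le C\max\{D,r_0\}\qquad\text{for all }t\ge T.$$

*Up to time $T$, the point $p$ stays in the bounded set $\{\sigma\ge\sigma(p(0))\}$. If $R$ is its largest distance from the source during that time, then $T\le CR(1+R/\ell)$.*

*In particular, every $D<\min\{\ell,\epsilon\}/C$ solves Problem 1 in the plane.*

*Proof.* Take $c$ from Theorem 1 with $\eta=\gamma/8$, and $J$ from Lemma 3. Put $\rho=\max\{D,r_0\}/c$ and require $C\ge1+2^J/c$. Then $\rho\ge2r_0$ and $2^J\rho\le\ell$.

If $\|p\|\ge\rho$, then $D\le c\min\{\ell,\|p\|\}$. Theorem 1, Lemma 4 and (5) give, at almost all such times,

$$\frac{d}{dt}\sigma(p)\ge\frac{\gamma}{16}\|\nabla\sigma(p)\|>0. \tag{10}$$

Let $T\in[0,\infty]$ be the first time at which $\|p\|\le\rho$. Until then $\sigma(p)$ increases, so $p$ stays in the stated set and $R$ is finite.

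To bound $T$, consider $s=2^j\rho\le R$ with $j\geq0$, and put $r=c\min\{\ell,s\}$. Cover the annulus $\{s\le\|a\|\le2s\}$ by $O(s^2/r^2)$ balls of radius $r$ centered in it. Let $g$ be the norm of the gradient at the center of one such ball. By (6), we have $g/2\le\|\nabla\sigma\|\le2g$ on the ball, so the values of $\sigma$ there lie in an interval of length $4rg$.

Before $T$, the function $\sigma(p(t))$ never decreases, and it grows at rate at least $\gamma g/32$ while $p$ is in this ball. All visits to the ball together therefore last at most $128r/\gamma$. The annulus accounts for a time $O\big((s+s^2/\ell)/(c\gamma)\big)$. Summing over $j$ and enlarging $C$ proves the bound on $T$.

Finally, let $t\ge T$ and suppose that $\|p(t)\|>\rho$. Applying (10) since the last time at which $\|p\|=\rho$, and then Lemma 3, we get

$$\sigma(p(t))\ge\underline\sigma(\rho)>\overline\sigma(2^J\rho).$$

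By Lemma 1, $\|p(t)\|<2^J\rho$. Hence $\|p_c(t)\|\le2^J\rho+D$ for all $t\ge T$. ∎

**Remark 1.** Only the robots whose readings enter (4) must lie within distance $D$ of $p$. A larger swarm can therefore bring its computing unit to the source if that unit listens only to a nearby $\gamma$-spread group.

The diffusion length is the correct scale, even for a uniform wind and a deployment whose first-order direction is parallel to the gradient.

**Proposition 1.** *Let $A=\kappa I$ and $u=(U,0)^T$ be constant. Consider a rigid equilateral triangle of circumradius $D>4\kappa/U$, with one vertex pointing downwind. In the plume of a point source, the law $\dot p_c=L_\sigma/\|L_\sigma\|$ drives the swarm to infinity from an open set of initial positions.*

*Proof.* Take $\kappa/U$ as the unit of length. The plume is $\sigma(a)=e^{a_1/2}K_0(\|a\|/2)$, where the modified Bessel function satisfies

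$$K_0(r/2)=\sqrt{\pi/r}\;e^{-r/2}\big(1-\tfrac1{4r}+O(r^{-2})\big).$$

Write $p_c=(X,Y)$ and $x_i=(X_i,Y_i)$. Uniformly for $|Y|\le1$, as $X\to+\infty$,

$$\sigma(p_i)=\sqrt{\frac\pi X}\left(1-\frac{1+2X_i+(Y+Y_i)^2}{4X}+O(X^{-2})\right).$$

Substituting the offsets $(D,0)$ and $(-D/2,\pm\sqrt3D/2)$ in (1) yields

$$L_\sigma=\frac{\sqrt\pi}{4X^{3/2}}\left(\begin{bmatrix}D/4-1\\-Y\end{bmatrix}+O(X^{-1})\right).$$

For $D>4$ and large $X_0$, the half-strip $\{X\ge X_0,\ |Y|\le1\}$ is forward invariant, and $\dot X$ has a positive lower bound there. ∎

## V. Source seeking in space

### A. False sources

Lemma 2 has no analogue in space, where two curves can pass each other without meeting. We show that the conclusion of Theorem 2 fails as well. Consider a rigid swarm with the guiding field

$$V(p)=\sum_{i=1}^N\sigma(p+x_i)\,w_i,\qquad \sum_iw_i=0,\quad\operatorname{span}\{w_i\}=\mathbb R^3. \tag{11}$$

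For a non-degenerate deployment, $w_i=x_i/(ND^2)$ gives $L_\sigma$, and $w_i=P(x)^{-1}x_i$ gives the least-squares gradient.

**Theorem 3.** *Fix distinct $x_1,\dots,x_N\in\mathbb R^3$, weights as in (11), and any $\ell>0$. There are a point-source plume in $\mathcal M(1,\ell)$ without critical points and a point $p^*$, with $\|p^*-p_\sigma\|\ge\ell$, such that $V(p^*)=0$ and the Jacobian of $V$ at $p^*$ is symmetric and negative definite.*

*The medium can be chosen with $A=I$ and $u$ smooth and compactly supported. Alternatively, it can be chosen with a variable scalar diffusivity and $\nabla\cdot u=0$.*

Consequently, every sufficiently small ball around $p^*$ traps a swarm moving along $V$, whether or not its speed is normalized. Problem 1 thus has no solution for $m=3$.

*Proof.* Here we place $p^*$, rather than the source, at the origin. Write points as $y=(\zeta,Z)\in\mathbb C\times\mathbb R$, with vertical unit vector $e_3$. Choose the axes so that the projections $\zeta_i$ of the $x_i$ are distinct.

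*Step 1: a harmonic trap without critical points.* Let $Q(\zeta)$ be a monic polynomial of odd degree vanishing at every $\zeta_i$. Let $F$ be the zero set of $QQ'$, and put $n_0=\max\{|F|,2N\}$.

For complex polynomials $f$ and $g$, the function $\operatorname{Re}(f(\zeta)+Zg(\zeta))$ is harmonic, and its vertical derivative is constant on vertical lines. Choose $g$ by Lagrange interpolation on $F$, and then $f$ by Hermite interpolation at the $\zeta_i$. In this way, with degree at most $n_0$, we can prescribe the values and gradients at all the $x_i$, and make the vertical derivative equal to $1$ on the remaining lines of $F\times\mathbb R$.

Put $\omega=1+\max_i\|w_i\|$, and let $k_0$ be such an interpolant with

$$k_0(x_i)=0,\qquad\nabla k_0(x_i)=\omega e_3-w_i.$$

Then $\partial_Zk_0\ge1$ on $F\times\mathbb R$.

Fix an odd $j\ge3$ such that the odd number $n=j\deg Q$ exceeds $n_0$. Let $W$ be the zonal homogeneous harmonic polynomial of degree $n$, normalized by $W(0,Z)=Z^n$. Let $k_1$ interpolate, as above, the values and gradients of $W$ at the $x_i$.

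On each line of $F\times\mathbb R$, the function $\partial_Z(W-k_1)$ is a polynomial in $Z$ with leading term $nZ^{n-1}$, so it is bounded below. Hence, for a small fixed $\tau>0$, the function $k=k_0+\tau(W-k_1)$ has $\partial_Zk>0$ on $F\times\mathbb R$. For $\delta>0$, define the harmonic polynomial

$$h=\operatorname{Re}Q^j+\delta k.$$

Since $Q^j$ and its derivative vanish at every $\zeta_i$,

$$h(x_i)=0,\qquad\nabla h(x_i)=\delta(\omega e_3-w_i). \tag{12}$$

We claim that $h$ has no critical points for small $\delta$. Otherwise, along a sequence $\delta\to0$, there are points $y=(\zeta,Z)$ with

$$\partial_Zk(y)=0,\qquad|(Q^j)'(\zeta)|=O\big(\delta(1+\|y\|)^{n-1}\big).$$

A finite limit point would lie in $F\times\mathbb R$, where $\partial_Zk>0$. Thus $\|y\|\to\infty$. As $(Q^j)'$ has degree $n-1$, it follows that $\zeta/\|y\|\to0$. But then $\partial_Zk(y)/\|y\|^{n-1}\to\tau n>0$, a contradiction.

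*Step 2: joining the leading part to a point source.* The part of $h$ of degree $n$ is $h_0=\operatorname{Re}\zeta^n+\delta\tau W$. Put $h_1=Z\|y\|^{n-1}$. Join $h_0$ to $\operatorname{Re}\zeta^n+\delta\tau h_1$, and the latter to $h_1$, by straight segments in the space of homogeneous polynomials.

For small $\delta$, which we now fix, the gradient of no polynomial on this path vanishes on the unit sphere. On the first segment, the vertical derivative is positive on fixed caps around the two poles, and the horizontal gradient of $\operatorname{Re}\zeta^n$ dominates elsewhere. On the second segment, the vertical derivative is positive on the whole sphere.

Parametrize the path smoothly as $h_s$, $s\in[0,1]$. By compactness and homogeneity, there are $c_1,c_2>0$ with

$$\|\nabla h_s(y)\|\ge c_1\|y\|^{n-1},\qquad|\partial_sh_s(y)|\le c_2\|y\|^n.$$

Choose a smooth $s(r)\in[0,1]$, equal to $0$ for $r\le2$ and to $1$ for large $r$, with $|rs'(r)|<c_1/c_2$. Then $\Phi(y)=h_{s(\|y\|)}(y)$ has no critical point other than $0$.

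For large $\|y\|$ we have $\Phi=Z\|y\|^{n-1}$. Farther out, we replace the factor $\|y\|^{n-1}$ by a smooth nondecreasing radial continuation that is eventually constant. This keeps $\partial_Z\Phi>0$ there. We obtain $\Phi=bZ$ outside a ball $B(0,r_1)$, with $b>0$ and $r_1>2$.

Let $\chi$ be a smooth cutoff equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Put

$$G(y)=\chi(y/r_1)\,\big(bS+\Phi(y)\big)+\big(1-\chi(y/r_1)\big)\frac{bS^2}{\|y-Se_3\|}.$$

As $S\to\infty$, the function $S^2/\|y-Se_3\|-S$ tends to $Z$ in $C^1$ on bounded sets. Hence, for a large fixed $S$, the function $G$ is positive, has a pole at $Se_3$, and has no critical point other than $0$.

*Step 3: inserting the trap.* Define

$$G_R(y)=G(y)+\chi(y)\big(R^{-n}h(Ry)-h_0(y)\big).$$

The added term tends to zero with all its derivatives as $R\to\infty$. On $B(0,1)$, we have $G_R=bS+R^{-n}h(Ry)$, which is harmonic and has no critical points by Step 1. On the shell $\{1\le\|y\|\le2r_1\}$, the norm $\|\nabla G_R\|$ has a positive lower bound independent of large $R$. Beyond the shell, $G_R$ is the potential of the pole. Therefore

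$$u_R=\frac{\Delta G_R}{\|\nabla G_R\|^2}\,\nabla G_R$$

is smooth and supported in the shell. It and each of its derivatives are bounded uniformly in large $R$.

The function $\sigma(a)=G_R(a/R)$ is then a plume without critical points, with source $RSe_3$, for $A=I$ and $u(a)=R^{-1}u_R(a/R)$. For large $R$, this medium belongs to $\mathcal M(1,\ell)$ and $RS\ge\ell$. Moreover, $\sigma=bS+R^{-n}h$ near the robots. By (12) and $\sum_iw_i=0$, we have $V(0)=0$, with Jacobian

$$\sum_iw_i\nabla\sigma(x_i)^T=-\delta R^{-n}\sum_iw_iw_i^T\prec0.$$

*Step 4: a divergence-free wind.* A second-order elliptic operator with smooth coefficients has a positive solution on a domain if and only if its formal adjoint does [19, Ch. 4]. The operator $\Delta-u_R^T\nabla$ annihilates constants. Hence there is a smooth $\alpha>0$ on $\mathbb R^3$ such that $\tilde u=\nabla\alpha+\alpha u_R$ is divergence-free.

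Harnack's inequality and the interior estimates [18] bound $\|\nabla\alpha\|/\alpha$, and thus $\|\tilde u\|/\alpha$, independently of $R$. Away from the pole, $\nabla\cdot(\alpha\nabla G_R)=\tilde u^T\nabla G_R$. So the same $\sigma$ is a plume for $A=\alpha(a/R)I$ and $u=R^{-1}\tilde u(a/R)$. This medium also belongs to $\mathcal M(1,\ell)$ for large $R$. ∎

### B. Decaying substances

Suppose now that the diffusivity is constant and isotropic, the wind is bounded and Lipschitz, and the substance decays. In suitable units, the concentration is a positive $C^2$ solution of

$$\Delta\sigma-u^T\nabla\sigma=\nu\sigma\ \text{ on }\mathbb R^3\setminus\{0\},\qquad \lim_{\|a\|\to\infty}\sigma(a)=0, \tag{13}$$

where $\nu>0$, $\|u\|\le1$, and $u$ is $1$-Lipschitz. We use the law

$$\dot p=V(t,p):=\frac{P(x)^{-1}\sum_i\sigma(p_i)\,x_i}{\frac1N\sum_i\sigma(p_i)} \tag{14}$$

whenever no robot is exactly at the source. If $P(x)$ is a multiple of the identity, as for the regular polyhedra in [1], this vector is parallel to $L_\sigma$.

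Losses and morphing are allowed, but here their schedule must not depend on the initial position. The working set is a piecewise constant function of time, and the offsets $p_i-p$ are piecewise continuous functions of time.

**Lemma 5.** *There are $\theta,\mu,\rho_1>0$, depending only on $\nu$, such that every positive solution of (13) satisfies*

$$\overline\sigma(s)\le\overline\sigma(r)\,(r/s)^\theta e^{-\mu(s-r)}\quad\text{for }s\ge r>0, \tag{15}$$

*and $a^T\nabla\log\sigma(a)\le-1/2$ for $0<\|a\|\le\rho_1$.*

*Proof.* Put $q=1+1/\nu$, $\theta=1/(2q)$ and $\mu^2=\nu/(4q)$. With $s=\|a\|$, let $\phi=s^{-\theta}e^{-\mu s}$ and $k=\theta/s+\mu$. Using $k\le\nu/2+k^2/(2\nu)$, we find

$$\frac{\Delta\phi-u^T\nabla\phi-\nu\phi}{\phi}\le k^2-\frac\theta{s^2}+k-\nu\le qk^2-\frac\theta{s^2}-\frac\nu2\le0.$$

The maximum principle outside $B(0,r)$ gives (15).

If the second claim fails, it fails for solutions $\sigma_n$ at points of norm $s_n\to0$. By Harnack's inequality and the interior estimates, a subsequence of $\sigma_n(s_ny)/\overline\sigma_n(s_n)$ converges locally in $C^1$ to a positive harmonic function on $\mathbb R^3\setminus\{0\}$. By the theorems of Bôcher and Liouville, the limit has the form $\alpha/\|y\|+\beta$. The normalization gives $\alpha+\beta=1$, and (15) gives $\beta=0$. Thus $a^T\nabla\log\sigma_n(a)\to-1$ uniformly on $\|a\|=s_n$, a contradiction. ∎

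**Theorem 4.** *Given $\nu,\gamma,\epsilon>0$, there are $D^*,C>0$ with the following property. Consider any positive solution of (13) and a $(D,\gamma)$-swarm obeying (14), with $D\le D^*$ and a schedule as above. For all $R,T>0$, we have*

$$\|p_c(t)-p_\sigma\|<\epsilon\qquad\text{for all }t\ge T,$$

*for every $p(0)\in B(p_\sigma,R)$ outside a set of volume at most $Ce^{CR-\nu T/2}$. In particular, the swarm arrives from almost every initial position.*

*Proof.* Put $\rho=\min\{\rho_1,\epsilon/2\}$, take $D^*\le\rho/4$, and normalize $\overline\sigma(\rho)=1$. All constants below depend only on $\nu,\gamma,\epsilon$.

For $\|a\|\ge\rho$, Harnack's inequality and the Schauder estimates [18] give

$$\|\sigma\|_{C^{2,1/2}(B(a,\rho/2))}\le C\sigma(a). \tag{16}$$

Hence $g=\nabla\log\sigma$ is bounded in that region, and $\sigma(a)\ge e^{-C\|a\|}$ there.

For any $C^1$ function $f$, we have

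$$P^{-1}\sum_if(p_i)x_i-\nabla f(p)=P^{-1}\sum_i\big(f(p_i)-f(p_c)-\nabla f(p)^Tx_i\big)x_i .$$

The norm of this vector is at most $\gamma^{-1}\sup_{B(p,D)}\|\nabla f-\nabla f(p)\|$. Apply this to $\sigma$ and to its first derivatives. By (16), the numerator of (14) and its Jacobian differ from $\nabla\sigma(p)$ and $H_\sigma(p)$ by $O(D^{1/2})\sigma(p)$. The denominator and its gradient differ from $\sigma(p)$ and $\nabla\sigma(p)$ by $O(D)\sigma(p)$. Therefore $V-g$ and its Jacobian are $O(D^{1/2})$, uniformly in time and on $\{\|p\|\ge\rho\}$.

With $q=1+1/\nu$, equation (13) yields

$$\nabla\cdot g+q\|g\|^2=\nu+u^Tg+\|g\|^2/\nu\ge3\nu/4.$$

Thus, for small $D^*$,

$$\nabla\cdot V+q\,g^TV\ge\nu/2\qquad\text{for }\|p\|\ge\rho. \tag{17}$$

By Lemma 5, we may also assume $p^TV\le-1/4$ on $\|p\|=\rho$. A trajectory that enters $B(0,\rho)$ therefore remains there, and from then on $\|p_c\|\le\rho+D<\epsilon$. Outside this ball $V$ is bounded, so no trajectory escapes in finite time.

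Let $\Omega$ be the open set of initial positions whose trajectories avoid $B(0,\rho)$ throughout $[0,T]$. The flow $\Phi_t$ is injective and $C^1$ on $\Omega$. By Liouville's formula and (17),

$$\frac d{dt}\log\Big(\sigma(\Phi_t(a))^q\det\nabla\Phi_t(a)\Big)\ge\frac\nu2 .$$

Changing variables and using (15), we obtain

$$e^{\nu T/2}\int_\Omega\sigma^q\le\int_{\Phi_T(\Omega)}\sigma^q\le\int_{\|a\|>\rho}\sigma^q\le C.$$

Since $\sigma^q\ge e^{-CqR}$ on $\Omega\cap B(0,R)$, the volume bound follows. Letting $T\to\infty$, and then $R\to\infty$, proves the last claim. ∎

## VI. Conclusions and future work

For a steady planar plume without decay or obstacles, the resilient law of [1] needs no prior bounds on the signal. The transport equation and the presence of a single source supply them, uniformly over admissible winds and initial positions. In three dimensions, the same assumptions allow false sources for every finite rigid swarm using a law of the form (11). A positive decay rate gives an almost-global guarantee under the assumptions of Theorem 4.

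The constant in Theorem 1 comes from compactness, and we have not computed it. For an equilateral triangle and constant isotropic diffusivity, our results place the critical Péclet number in $(0,4]$. Finding its value would turn Theorem 2 into a numerical design rule. Reflecting obstacles, time-dependent winds and measurement noise are not covered here.
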